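# The proximal method with logarithmic barrier and bounded coefficients: a logarithmic lower bound, sharp up to a power

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the speed of the proximal method with the regularized logarithmic barrier on solvable complementarity problems with monotone Lipschitz operators, when the regularization coefficients are bounded above and away from zero. The residual of the ergodic sequence is $O(k^{-1/2})$. We construct a $C^\infty$ problem in five variables, with a unique solution and the cut property, for which the residual of the proximal sequence is at least $(\ln k)^{-1-o(1)}$ at every large iteration $k$. The bound holds also for all averages which omit a prescribed initial fraction of the iterates. We then prove that the example is optimal up to the power of the logarithm: for every such problem in $\mathbb{R}^n$, one of the first $k$ proximal iterates has residual $O((\ln k)^{-\gamma})$, where $\gamma>0$ depends only on $n$.

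## 1 Introduction

For an operator $T:\mathbb{R}^n\to\mathcal P(\mathbb{R}^n)$, the *nonlinear complementarity problem* NCP$(T)$ asks for $x^*\ge0$ such that some $v^*\in T(x^*)$ is nonnegative and orthogonal to $x^*$. When $T$ is single-valued, the usual measure of accuracy is the *natural residual*
$$r(x)=\max_{1\le j\le n}|\min\{x_j,T(x)_j\}|.$$

Gárciga Otero and Iusem [6] applied to NCP$(T)$ the proximal method with the regularized logarithmic barrier of Attouch and Teboulle [1], under the name Algorithm EPNLC. Given $\mu,\nu>0$, coefficients $\lambda_k>0$ and $y^0\in\mathbb{R}^n_{++}$, it generates the *proximal sequence* $\{y^k\}\subset\mathbb{R}^n_{++}$ through
$$v^k\in T(y^k),\qquad \lambda_kv^k_j+\Big(\nu+\frac{\mu}{y^k_j}\Big)(y^k_j-y^{k-1}_j)=0\quad(1\le j\le n).\tag{1}$$
The *ergodic sequence* is $x^k=\sigma_k^{-1}\sum_{\ell=1}^k\lambda_\ell y^\ell$, where $\sigma_k=\sum_{\ell=1}^k\lambda_\ell$.

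For solvable problems with $T$ maximal monotone and $\mathbb{R}^n_+\subset\operatorname{int}D(T)$, it is proved in [6] that the cluster points of $\{x^k\}$ are solutions. Convergence of $\{y^k\}$ is proved there under the *cut property*: a point $x\ge 0$ is a solution whenever $\langle v,x^*-x\rangle\ge0$ for some $v\in T(x)$ and some solution $x^*$. The obstacle to removing this assumption, according to Remark 4.10 of [6], is that $\{v^k\}$ might oscillate outside the nonnegative orthant. We ask here how long such an oscillation can last.

The closest results known to us concern an entropic relative of (1), the optimistic multiplicative weights method.

a) Orabona [10] proved that, with a small constant stepsize, it converges for smooth convex-concave saddle-point problems on simplices. No rate is given.

b) Cai et al. [4] showed that its last iterate has no uniform rate on matrix games, because a very small coordinate takes long to recover. This delay is also the basis of our example.

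c) The best iterate behaves much better. It has a polynomial rate on $2\times2$ games with an interior equilibrium [5], [8]. Zou [12] proved a polynomial rate for all matrix games of any fixed size, together with polynomial lower bounds in which the game depends on the number of iterations.

We show that for (1) with a nonlinear operator the correct scale is logarithmic. Assume that $T$ is monotone and Lipschitz, that solutions exist, and that
$$0<\lambda_-\le\lambda_k\le\lambda_+\quad\text{for all }k.\tag{2}$$
Theorem 3.1 gives one smooth problem in $\mathbb{R}^5$ for which the first proximal iterate with $r(y^k)\le\varepsilon$ comes after at least $\exp(\varepsilon^{-1+o(1)})$ steps as $\varepsilon\to0$, from every starting point in a prescribed compact set. Theorem 4.4 shows that $\exp(O(\varepsilon^{-1/\gamma}))$ steps always suffice, with $\gamma=\gamma(n)>0$. Thus the worst-case complexity in each fixed dimension $n\ge5$ is exponential in a power of $1/\varepsilon$. We do not determine this power, and our $\gamma$ is very small.

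The ergodic sequence needs only $O(\varepsilon^{-2})$ steps, but the example shows that this is lost if, say, the first one percent of the iterates is left out of the average. The proof of the upper bound also covers point-to-set operators. It yields the convergence of $\{y^k\}$ and $\{x^k\}$ under the hypotheses quoted above from [6], without the cut property, as conjectured for $\{x^k\}$ in Remark 4.11 of [6].

## 2 Preliminaries

Throughout the paper we assume:

(H) $T$ is maximal monotone, $\mathbb{R}^n_+\subset\operatorname{int}D(T)$, NCP$(T)$ has a solution $x^*$, and $\inf_k\lambda_k>0$.

"Lipschitz" means single-valued and Lipschitz continuous on $\mathbb{R}^n$. Put $w^k=\sigma_k^{-1}\sum_{\ell\le k}\lambda_\ell v^\ell$ and
$$E(x,y)=\frac\nu2\|x-y\|^2+\mu\sum_j\Big(x_j\ln\frac{x_j}{y_j}-x_j+y_j\Big).$$

**Proposition 2.1.**

i) *The sequences $\{y^k\}$, $\{v^k\}$ are well defined and bounded, $\sum_k\|y^k-y^{k-1}\|^2\le\frac2\nu E(x^*,y^0)$, and $\{E(x^*,y^k)\}$ is nonincreasing for each solution $x^*$.*

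ii) *For all $x\ge0$,*
$$E(x,y^{k-1})-E(x,y^k)\ge\lambda_k\langle v^k,y^k-x\rangle.\tag{3}$$

iii) *The number $\eta_k=\sigma_k^{-1}\sum_{\ell\le k}\lambda_\ell\langle v^\ell,y^\ell\rangle-\langle w^k,x^k\rangle$ is nonnegative, and $\langle v-w^k,x-x^k\rangle\ge-\eta_k$ whenever $v\in T(x)$.*

iv) *All cluster points of $\{x^k\}$ solve NCP$(T)$.*

*Proof.* See Theorem 3.1, Proposition 4.2, Corollary 4.3 and Theorem 4.6 of [6], and their proofs. □

Inequality (3) holds coordinate by coordinate and uses only the equation in (1). Define
$$u^k_j=\nu y^k_j+\mu\ln y^k_j,\qquad X(k)=\sigma_kx^k,\qquad W(k)=\sigma_kw^k,\qquad D_j(k)=1+\max_{\ell\le k}|W_j(\ell)|.$$
Here and in Section 4, $c$ and $C$ denote positive constants which may change from line to line. They depend only on $n,\mu,\nu,\lambda_\pm,y^0$ and on upper bounds for $\|x^*\|$, for $\|v^k\|$ and, when there is one, for the Lipschitz constant.

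**Lemma 2.2.** *Under (2), for all $j$ and $k\geq1$ we have $W_j(k)\ge-C$, $X_j(1)\ge c$, $|y^k_jv^k_j|\le C|y^k_j-y^{k-1}_j|$, and*
$$|u^k_j|+\sum_{\ell\le k}(v^\ell_j)^2\le CD_j(k),\qquad X_j(k)D_j(k)\le Ck.\tag{4}$$

*Proof.* The bound on $y^k_jv^k_j$ is immediate from (1). Also by (1), the ratio $y^{k-1}_j/y^k_j=1+\lambda_kv^k_j/(\mu+\nu y^k_j)$ is bounded above, so that $X_j(1)\ge c$. With $\varphi(t)=t-\ln t-1$, we get
$$\lambda_kv^k_j-(u^{k-1}_j-u^k_j)=\mu\varphi(y^{k-1}_j/y^k_j)\ge c(v^k_j)^2.$$
Summing, and using $u^k_j\le C$, we obtain $|u^k_j|+c\sum_{\ell\le k}(v^\ell_j)^2\le W_j(k)+C$. This gives $W_j(k)\geq -C$ and the first inequality in (4).

By (3) with $x=0$, we have $\sum_{\ell\le k}\lambda_\ell\langle v^\ell,y^\ell\rangle\le C$. For $\ell\le k$, sum the inequalities $\lambda_a\lambda_b\langle v^a-v^b,y^a-y^b\rangle\ge0$ over $a\le\ell$, $b\le k$. The result is
$$\langle W(\ell),X(k)\rangle+\langle W(k),X(\ell)\rangle\le Ck.$$
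Each of the $2n$ products on the left is at least $-Ck$. Hence $|W_j(\ell)|X_j(k)\le Ck$. □

The next estimate is of a standard type (cf. [9]).

**Proposition 2.3.** *If (2) holds and $T$ is Lipschitz, then $r(x^k)\le C/\sqrt k$.*

*Proof.* We have $w^k_j\ge-C/k$ and $\eta_k+\langle w^k,x^k\rangle\le C/k$. Hence $\eta_k\le C/k$ and $x^k_jw^k_j\le C/k$, so that $|\min\{x^k_j,w^k_j\}|\le C/\sqrt k$. Let $L>0$ be a Lipschitz constant. Proposition 2.1(iii) with $x=x^k+(w^k-T(x^k))/(2L)$ gives $\|w^k-T(x^k)\|^2\le4L\eta_k$, and the result follows. □

We will also use Ramsey's Theorem [11]: given $d$ and a number of colors, there is $N$ such that every coloring of the pairs of an $N$-element set has a $d$-element subset whose pairs all have the same color.

## 3 A slow example

**Theorem 3.1.** *Fix $\mu,\nu,\lambda_\pm$, a number $\theta\in(0,1]$, a nonempty compact set $K\subset\mathbb{R}^5_{++}$, and a positive nonincreasing sequence $\{\varepsilon_k\}$ with $\sum_k\varepsilon_k/k<\infty$. There exists a monotone, Lipschitz, $C^\infty$ operator $T:\mathbb{R}^5\to\mathbb{R}^5$ such that:*

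i) *NCP$(T)$ has a unique solution and satisfies the cut property.*

ii) *For every $y^0\in K$ and every $\{\lambda_k\}$ satisfying (2), no $y^k$ is a solution, and for all large $k$*
$$r(x)\ge-\min\{T(x)_4,T(x)_5\}\ge\varepsilon_k\quad\text{for all }x\in\operatorname{conv}\{y^\ell:\theta k\le\ell\le k\}.$$

One may take $\varepsilon_k=1/(\ln k\,(\ln\ln k)^2)$ for large $k$. The example extends to $n>5$ by appending zero components to $T$.

The first three coordinates of $y^k$ will descend a winding valley of a convex function, in stages whose durations grow geometrically. The components $T_4,T_5$ become positive in turns, never together. Each positive period makes the corresponding coordinate so small that it cannot recover before the next one. Convex functions with winding valleys have been used for other purposes in [3] and [7].

We fix first the constants. Let $b=\min\{1/2,\min_{y\in K}y_3\}$ and
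$$\alpha_-=\frac{\lambda_-}{\nu+\mu/b},\qquad \alpha_+=\frac{\lambda_+}{\nu},\qquad \beta_-=\frac{\lambda_-}{\mu+\nu},\qquad \beta_+=\frac{\lambda_+}{\mu}.$$
Choose successively an integer $P$ and numbers $B\ge10$, $H$, $\bar\delta>0$ with
$$4^{P-7}\ge\frac{2000\alpha_+}{\theta\alpha_-},\quad \frac{\beta_-B}{16\alpha_+5^{2P}}\ge1+\frac{1000\beta_+}{\alpha_-},\quad H=\frac{20B\alpha_+}{\alpha_-},\quad 4(1+\alpha_+)(1+\beta_+)B\bar\delta\le1.\tag{5}$$
Enlarging $\varepsilon_k$, we assume that $\varepsilon_k\ge1/\ln^2(k+2)$. For $m\ge0$ define
$$\delta_m=\min\Big\{\bar\delta,\max_{0\le i\le m}0.99^{m-i}\varepsilon_{2^i}\Big\},\qquad s_m=H\sum_{i\ge m}\delta_i,\qquad a_m=\frac{5^{-m}\delta_0^2}{1+5\alpha_+}.$$
The sequence $\{\delta_m\}$ is summable by Cauchy's condensation test. Moreover $0.99\delta_m\le\delta_{m+1}\le\delta_m$, $1/\delta_m=O(m^2)$, and $\delta_m\ge\varepsilon_{2^m}$ for large $m$.

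For $j=1,2$, put $c_{m,j}=B$ if $m\le3$ or if $m-jP\equiv0,1,2$ or $3 \pmod{2P}$. Put $c_{m,j}=-3$ otherwise.

Take a convex $C^\infty$ function $\psi$ which vanishes exactly on $(-\infty,0]$ and has $\psi'=1$ on $[1,\infty)$. Let $\Psi(t)=\psi(t)+\psi(-t)$, so that $0\le\Psi(t)\le|t|$. For $z=(\xi_1,\xi_2,s)$ define
$$L_m(z)=\frac{s-s_m}{\delta_m}+\sum_{j=1}^2\Psi\Big(\frac{\xi_j}{\delta_m}-c_{m,j}\Big),\qquad f(z)=a_0\psi(-s)+\sum_{m\ge0}a_m\delta_m\psi(L_m(z)).$$
Finally, with $R>0$ to be chosen in Lemma 3.4, write $y=(1+\xi_1,1+\xi_2,R-s,p_1,p_2)$ and set
$$T(y)=\big(\partial_1f(z)-p_1,\ \partial_2f(z)-p_2,\ -\partial_sf(z),\ \xi_1+p_1,\ \xi_2+p_2\big).$$

**Lemma 3.2.** *$T$ is monotone, Lipschitz and $C^\infty$. The only solution of NCP$(T)$ is $x^*=(1,1,R,0,0)$, and the cut property holds.*

*Proof.* Each term of $f$ is convex, and the series converges locally uniformly. The derivatives of order $q\ge1$ of the $m$-th term are $O(a_m\delta_m^{1-q})$ uniformly in $z$, and this is summable in $m$. So $f$ is convex and $C^\infty$, with bounded Hessian. The operator $T$ is the gradient, with respect to $y$, of $f+\frac12\|p\|^2$, plus an affine map with skew-symmetric linear part. This proves the first statement.

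Since $L_m(0)\le-H+2B<0$, we have $f(0)=0$. If $s<0$, then $f(z)>0$. If $s\ge0$ and $z\ne0$, then $\delta_mL_m(z)\to s+|\xi_1|+|\xi_2|>0$, and again $f(z)>0$. Thus $T(x^*)=0$ and
$$\langle T(y),y-x^*\rangle=\langle\nabla f(z),z\rangle+\|p\|^2\ge f(z)+\|p\|^2>0\qquad(y\ne x^*),$$
which gives the remaining statements. □

We say that $z$ is in *stage* $0$ if $s>s_1$, and in stage $m\ge1$ if $s_{m+1}<s\le s_m$.

**Lemma 3.3.** *Let $z$ be in stage $m$, and if $m\ge1$ let $|\xi_1|,|\xi_2|\le2B\delta_m$. Put $F=\partial_sf(z)$. Then $a_{m+2}\le F\le2a_m$ and $|\partial_jf(z)|\le F$. Moreover:*

i) *if $\xi_j\ge(c_{i,j}+1)\delta_i$ for $i=m,m+1,m+2$, then $\partial_jf(z)\ge F/2$;*

ii) *if $\xi_j\le(c_{i,j}-1)\delta_i$ for $i=m,m+1,m+2$, then $\partial_jf(z)\le-F/2$.*

*Proof.* With $g_i=a_i\psi'(L_i(z))\in[0,a_i]$, we have $F=\sum_ig_i$ and $\partial_jf=\sum_ig_i\Psi'(\xi_j/\delta_i-c_{i,j})$. For $i<m$, $L_i\le-H+6B<0$, so $g_i=0$. For $i\ge m+2$, $L_i\ge H\geq1$, so $g_i=a_i$. All claims follow, because $\sum_{i\ge m+3}g_i=a_{m+2}/4\le F/4$. □

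In the new variables, (1) reads
$$\xi^k_j=\xi^{k-1}_j-\alpha^k_j\big(\partial_jf(z^k)-p^k_j\big),\qquad s^k=s^{k-1}-\alpha^k_3\,\partial_sf(z^k),\tag{6}$$
$$p^{k-1}_j=p^k_j\big(1+\beta^k_j(\xi^k_j+p^k_j)\big),\tag{7}$$
where $\alpha^k_j=\lambda_k/(\nu+\mu/y^k_j)\le\alpha_+$ and $\beta^k_j=\lambda_k/(\mu+\nu p^k_j)\le\beta_+$. Note that $\alpha^k_j\ge\alpha_-$ if $y^k_j\ge b$, and $\beta^k_j\ge\beta_-$ if $p^k_j\le1$. As long as $s^k$ is positive it is nonincreasing, so that $y^k_3\ge b$.

Let $U_{m,j}$ be the smallest closed interval containing the points $(c_{i,j}\pm1)\delta_i$ for $\max\{m-1,0\}\le i\le m+2$. Call the index $k$ *regular* if $z^k$ is in some stage $m$ and
$$\xi^k_j\in U_{m,j},\qquad p^k_j\le a_{m+3}/8\qquad(j=1,2).$$

**Lemma 3.4.** *If $R$ is large enough, then for every $y^0\in K$ and every $\{\lambda_k\}$ satisfying (2) there is a regular index $k_0$ with $s^{k_0}\ge s_0$.*

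*Proof.* For $s\ge s_0+\delta_0$ all $L_m$ are at least $1$, so $\partial_jf=\phi_j(\xi_j)$ is a nondecreasing function of $\xi_j$ alone. By Lemma 3.3, $\phi_j$ has a zero $\xi^*_j>0$ in the interior of $U_{0,j}$, and $|\phi_j|\ge a_2/2$ outside $U_{0,j}$.

Apply (3) to the coordinates $1,2,4,5$, with $x=(1+\xi_1^*,1+\xi_2^*,0,0)$. While $s^k\ge s_0+\delta_0$, the sum over $k$ of the nonnegative quantities
$$\sum_{j=1}^2\big[\phi_j(\xi^k_j)(\xi^k_j-\xi^*_j)+\xi^*_jp^k_j\big]$$
is bounded independently of $R$, of $y^0\in K$ and of $\{\lambda_k\}$. Each index which is not regular contributes at least a fixed positive amount. Hence there is $k_1$, independent of these data, such that some $k_0\le k_1$ is regular, provided that $s^k\ge s_0+\delta_0$ for all $k\le k_1$. Since $s^k\ge R-y^0_3-2\alpha_+a_0k$, this proviso holds for large $R$. □

We fix such an $R$, and put $n_m=H\delta_m/a_m$.

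**Proposition 3.5.** *Every $k\ge k_0$ is regular. Stage $0$ contains finitely many iterates, and stage $m\ge1$ contains between $n_m/(4\alpha_+)$ and $50n_m/\alpha_-$ of them.*

*Proof.* Assume that $k_0,\dots,k-1$ are regular, and let $z^{k-1}$ be in stage $m'$. We prove in three steps that $k$ is regular.

*Step 1: the displacement is small.* By regularity and Lemma 3.3, $|\xi^{k-1}_j|\le1.2B\delta_{m'}$ and $\|T(y^{k-1})\|\le2B\delta_0$. Taking the inner product of (1) with $y^k-y^{k-1}$ and using monotonicity, we get $\|y^k-y^{k-1}\|\le\alpha_+\|T(y^{k-1})\|$. By (5),
$$|\xi^k_j|\le1/2,\qquad \beta_+|\xi^k_j|\le1/2.\tag{8}$$
Hence (7) gives $p^k_j\le2p^{k-1}_j$. The same inner product, restricted to the first three coordinates, and the monotonicity of $\nabla f$ give
$$\|z^k-z^{k-1}\|\le\alpha_+\big(\|\nabla f(z^{k-1})\|+\|p^k\|\big)\le4\alpha_+a_{m'}\le\delta_{m'+1}.\tag{9}$$
Thus $z^k$ is in a stage $m\in\{m',m'+1\}$, with $|\xi^k_j|\le2B\delta_m$ and $p^k_j\le a_{m+2}/4$. In particular, for $k_0<\ell\le k$ Lemma 3.3 applies at $z^\ell$, we have $p^\ell_j\le\partial_sf(z^\ell)/4$, and the lower bounds $\alpha_-,\beta_-$ are valid.

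*Step 2: $\xi^k_j\in U_{m,j}$.* Suppose that $\xi^k_j$ lies to the right of $U_{m,j}$; the other case is analogous. If $k_0<\ell\le k$, $z^\ell$ is in stage $m-1$ or $m$, and $\xi^\ell_j$ lies to the right of $U_{m,j}$, then (6) and Lemma 3.3 give
$$\xi^{\ell-1}_j-\xi^\ell_j\ge\frac{\alpha_-}{4\alpha_+}(s^{\ell-1}-s^\ell).$$
So $\xi^{\ell-1}_j$ also lies to the right of $U_{m,j}$, and we can iterate backwards.

If $m=0$, we reach $k_0$ and contradict its regularity. If $m\ge1$, we reach the last index $\ell$ with $s^\ell\ge s_{m-1}$, and obtain
$$\xi^\ell_j-\xi^k_j\ge\frac{\alpha_-H\delta_{m-1}}{4\alpha_+}=5B\delta_{m-1}.$$
No stage is skipped, so the stage of $z^\ell$ is at least $m-2$. Hence $|\xi^\ell_j|+|\xi^k_j|<5B\delta_{m-1}$, a contradiction.

*Step 3: $p^k_j\le a_{m+3}/8$.* Consider the iterations $k_0+1,\dots,k$. One which ends in stage $i$ lowers $s$ by an amount between $\alpha_-a_{i+2}$ and $2\alpha_+a_i$. By (9), these amounts add up to at most $2H\delta_i$ if $i\ge1$, and to at least $H\delta_i/2$ if $0\le i<m$. So the number of such iterations is at most $50n_i/\alpha_-$ in the first case, and at least $n_i/(4\alpha_+)$ in the second.

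By (7) and (8), iteration $\ell$ adds to $\ln(1/p_j)$ at least $\beta_-\xi^\ell_j/2$ if $\xi^\ell_j\ge0$, and at least $2\beta_+\xi^\ell_j$ otherwise. Put $G_i=n_i\delta_i$. Then $G_0\ge1$ and $4\le G_{i+1}/G_i\le5$.

If $i=0$ or $i\equiv jP+1\pmod{2P}$, then $U_{i,j}\subset[B\delta_i/2,\infty)$. This settles the case $m=0$. It also shows that such a stage, once completed, adds at least $\beta_-BG_i/(16\alpha_+)$ to $\ln(1/p_j)$. For every $i\ge1$ we have $U_{i,j}\subset[-5\delta_i,\infty)$, so stage $i$ subtracts at most $500\beta_+G_i/\alpha_-$.

If $m\ge1$, there is a stage of the first kind with $\max\{0,m-2P\}\le i<m$. By (5),
$$\ln\frac{p^{k_0}_j}{p^k_j}\ge\Big(\frac{\beta_-B}{16\alpha_+5^{2P}}-\frac{1000\beta_+}{\alpha_-}\Big)G_m\ge4^m\ge m\ln5.$$
Thus $p^k_j\le5^{-m}a_3/8$, and $k$ is regular.

The bounds on the durations were obtained in Step 3. Stage $0$ ends because each iteration in it lowers $s$ by at least $\alpha_-a_2$. □

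*Proof of Theorem 3.1.* Item (i) is Lemma 3.2, and $y^k\ne x^*$ because $y^k>0$.

By Proposition 3.5, if $k$ is large and $z^k$ is in stage $m$, then
$$\frac{n_m}{20\alpha_+}\le k\le\frac{100n_m}{\alpha_-}.$$
In particular $k\ge2^m$, so that $\varepsilon_k\le\delta_m$. If $\theta k\le\ell\le k$ and $z^\ell$ is in stage $i$, the same bounds give $4^{m-i}\le n_m/n_i\le2000\alpha_+/(\theta\alpha_-)$. By (5), $m-P+7\le i\le m$.

The $P-3$ consecutive integers from $m-P+6$ to $m+2$ meet at most one block of the form $\{qP,\dots,qP+3\}$. Hence there is $j\in\{1,2\}$ such that $c_{i,j}=-3$ for all of them. By regularity, for large $k$,
$$T(y^\ell)_{3+j}=\xi^\ell_j+p^\ell_j\le-2\delta_{m+2}+a_{m-P}\le-\delta_m\le-\varepsilon_k\qquad(\theta k\le\ell\le k).$$
This component of $T$ is affine, so the inequality extends to the convex hull. □

## 4 Convergence Rate Analysis

We return to a general operator satisfying (H), and assume (2) except in Corollary 4.5 and Remark 4.7. The notation of Section 3 is no longer in force.

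Let $Q$ be a large integer. A *window* is a set of integers $I=(m/Q,m]$, where $m\geq Q$ is a power of $Q$. We denote by $M_I$ the mean over $k\in I$ with weights proportional to $\lambda_k$, and put
$$V_j(I)=M_I\big((y_j-M_Iy_j)^2\big).$$
Our goal is to find a window with small variance. From each window with large variance we will extract two vectors in $\mathbb{R}^{2n}$. For widely separated windows, these produce a nearly triangular matrix of rank at most $2n$, which limits the number of such windows.

For a function $f$ on $[0,1)$, let $f_q$ be obtained by averaging $f$ over each dyadic interval of length $2^{-q}$.

**Lemma 4.1.** *Let $f,g:[0,1)\to\mathbb{R}^d$, $d\le n$, be measurable functions with values in the unit ball, such that $\int f=0$ and $\int\langle f,g\rangle\ge\kappa>0$. Then for some $q\ge1$*
$$\iint\langle f_q(\tau),g(\tau')-g_{q-1}(\tau')\rangle^2\,d\tau\,d\tau'\ge c\kappa^3.$$

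*Proof.* Let $\rho\in(0,4]$ be any upper bound for all these integrals. It suffices to show that $\kappa\le C\rho^{1/3}$. Put
$$F_q=\rho\,\mathrm{Id}+\int f_qf_q^{T},\qquad G_q=\rho\,\mathrm{Id}+\int(g-g_q)(g-g_q)^{T}.$$
Then $\|F_q^{1/2}G_{q-1}^{1/2}\|^2\le\operatorname{tr}(F_qG_{q-1})\le C\rho$. The second moment matrices of $f_q-f_{q-1}$ and $g_q-g_{q-1}$ are $F_q-F_{q-1}$ and $G_{q-1}-G_q$. By orthogonality of the dyadic differences and the Cauchy–Schwarz inequality,
$$\kappa\le\sum_{q\ge1}\int\langle f_q-f_{q-1},g_q-g_{q-1}\rangle\le C\sqrt\rho\,\Big(\sum_q\operatorname{tr}F_q^{-1}(F_q-F_{q-1})\Big)^{1/2}\Big(\sum_q\operatorname{tr}G_{q-1}^{-1}(G_{q-1}-G_q)\Big)^{1/2}.$$
For positive definite matrices we have the familiar inequality $\operatorname{tr}F^{-1}(F-F')\le\ln\det F-\ln\det F'$. So each of the last two sums is at most $d\ln(1+1/\rho)$, and the result follows. □

**Lemma 4.2.** *Let $I=(m/Q,m]$ be a window and $J$ a set of coordinates with $\sum_{j\in J}V_j(I)\ge Q^{-2}/n$. There exist $a<b$ in $I$, and $\chi:I\to[-2,2]$ with $M_I\chi=0$, such that the vectors*
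$$e=M_I(\chi y),\qquad \omega=M_I(\chi v),\qquad \zeta=u^b-u^a,\qquad \pi=X(b)-X(a)$$
*satisfy $\sum_{j\in J}e_j\zeta_j\ge cQ^{-6}$ and, for $1\le j\le n$,*
$$|\omega_j|\pi_j\le CQ^6\ln\frac{X_j(m)}{X_j(m/Q)},\tag{10}$$
$$|e_j|\le\frac C{D_j(m)},\qquad |\zeta_j|\le CD_j(m),\qquad |\omega_j|\le\frac C{\sqrt{X_j(m)}},\qquad 0<\pi_j\le Cm.\tag{11}$$

*Proof.* By (4) and the Cauchy–Schwarz inequality, (11) holds for any such $a,b,\chi$. Define
$$\tilde y^k=\big(D_j(m)(y^k_j-M_Iy_j)\big)_{j\in J},\qquad \tilde u^k=\big(u^k_j/(C_0D_j(m))\big)_{j\in J},$$
where the constant $C_0\ge1$ ensures that $\|\tilde u^k\|\le1$ on $I$. By (4), $Z=1+M_I\|\tilde y\|$ is at most $C$.

Divide $[0,1)$ into consecutive half-open intervals $P_k$, $k\in I$, with lengths proportional to $\lambda_k(1+\|\tilde y^k\|)$. On $P_k$ put $f=\tilde y^k/(1+\|\tilde y^k\|)$ and $g=\tilde u^k$. Then $\int f=0$. Since the logarithm is increasing, the covariance of $y_j$ and $u_j$ is at least $\nu V_j(I)$. Hence
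$$\int\langle f,g\rangle=Z^{-1}M_I\langle\tilde y,\tilde u\rangle\ge cQ^{-2}.$$

Take $q$ from Lemma 4.1 and consider the seminorm $|\xi|_*=\int|\langle f_q,\xi\rangle|\le\|\xi\|$. Then $\int|g-g_{q-1}|_*\ge\vartheta$ for some $\vartheta=cQ^{-6}$. The integrand is at most $2$. So a fraction at least $\vartheta/4$ of the $2^{q-1}$ dyadic intervals of length $2^{1-q}$ meet two intervals $P_a,P_b$ with $a<b$ and $|\tilde u^b-\tilde u^a|_*\ge\vartheta/2$.

Choose one such pair for each of these dyadic intervals. The sets $(a,b]$ so obtained are disjoint, and therefore one of them satisfies
$$\sum_{j=1}^n\frac{X_j(b)-X_j(a)}{X_j(m)-X_j(m/Q)}\le\frac{8n}{\vartheta2^q}.\tag{12}$$
Fix this pair. Let $\chi^0_k$ be the average over $P_k$ of $\operatorname{sign}\langle f_q,\tilde u^b-\tilde u^a\rangle$, and let $\chi=\chi^0-M_I\chi^0$. Then
$$\sum_{j\in J}e_j\zeta_j=C_0M_I\big(\chi^0\langle\tilde y,\tilde u^b-\tilde u^a\rangle\big)=C_0Z\,|\tilde u^b-\tilde u^a|_*\ge\vartheta/2.$$
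The total variation of $\chi$ is at most $2^{q+1}$. As $\lambda_kv^k=W(k)-W(k-1)$, summation by parts and (4) give $|\omega_j|\le C2^qD_j(m)/m\le C2^q/X_j(m)$. Together with (12) and the inequality $1-1/t\le\ln t$, this proves (10). □

**Proposition 4.3.** *There is $\gamma>0$, depending only on $n$, such that for every integer $Q\ge C$ there exist $k,m$ with*
$$Q^2\le k\le m\le\exp(Q^{1/\gamma}),\qquad \|y^k-x^m\|\le C/Q.$$

*Proof.* Put $h_d=6(4n+2)^d$ for $0\le d\le n+1$, $h=h_{n+1}+7$, and $t_i=Q^{hi}$ for $1\le i\le N$. Here $N$ depends only on $n$, and is large enough for the two applications of Ramsey's Theorem below. Let *group* $i$ consist of the windows with right endpoint $Q^p$, $t_i/2<p\le t_i$.

It is enough to find in some group a window $I=(m/Q,m]$ with $\sum_jV_j(I)\le Q^{-2}$. Indeed, then $\|y^k-M_Iy\|\le1/Q$ for some $k\in I$, while $\|x^m-M_Iy\|\le C/Q$, and we may take $\gamma=1/(hN+1)$. Assume that there is no such window.

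*Step 1: one window from each group.* By (3) and monotonicity,
$$\Gamma(k,\ell):=E(y^\ell,y^{k-1})-E(y^\ell,y^k)-\lambda_k\langle v^\ell,y^k-y^\ell\rangle\ge0.$$
For a window $I=(m/Q,m]$, taking the mean with respect to $\ell$, we get
$$\sum_{k\le m}M_I\Gamma(k,\cdot)\le M_IE(y,y^0)-\langle M_Iv,X(m)\rangle+\sigma_mM_I\langle v,y\rangle\le C.\tag{13}$$
Here the second term is bounded by (4), because $|M_Iv_j|\le CD_j(m)/m$, and the third one by (3) with $x=0$.

We choose windows $I_i=(m_i/Q,m_i]$ from the groups $i=N,N-1,\dots,1$, in this order, so that
$$\sum_{l>i}\sum_{k\in I_i}M_{I_l}\Gamma(k,\cdot)+\sum_{j=1}^n\frac{\ln\big(X_j(m_i)/X_j(m_i/Q)\big)}{\ln\big(X_j(Q^{t_i})/X_j(1)\big)}\le\frac C{t_i}.\tag{14}$$
This is possible because group $i$ has at least $t_i/2$ windows, and by (13) the left side, summed over all of them, is at most $C$.

*Step 2: classification of the coordinates.* Color each pair $i<l$ by recording, for every $j$, whether $X_j(m_l)<Q^{4t_i}$, and which of the numbers $Q^{h_0},\dots,Q^{h_{n+1}}$ are smaller than $D_j(m_l)/D_j(m_i)$. Take a large monochromatic set. Let $i_0$ and $l_0$ be its first and last elements, and let $\Lambda$ consist of the others.

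There are $n$ coordinates and $n+1$ intervals $(Q^{h_d},Q^{h_{d+1}}]$. Hence there exist $d\le n$ and a set $J$ of coordinates such that, for all $i<l$ in the monochromatic set,
$$\frac{D_j(m_l)}{D_j(m_i)}\le Q^{h_d}\quad(j\in J),\qquad \frac{D_j(m_l)}{D_j(m_i)}>Q^{h_{d+1}}\quad(j\notin J).\tag{15}$$

Let $l\in\Lambda$. Some coordinate $j$ has $V_j(I_l)\ge Q^{-2}/n$. Since $V_j(I_l)\le CM_{I_l}y_j\le C/D_j(m_l)$, we get $D_j(m_l)/D_j(m_{i_0})\le CQ^2\le Q^{h_0}$, so that $j\in J$. Thus Lemma 4.2 applies to $I_l$ and $J$, and yields vectors $e^l,\omega^l,\zeta^l,\pi^l$.

Let $A$ be the set of coordinates with $X_j(m_l)<Q^{4t_i}$ for the pairs $i<l$ of the monochromatic set. If $j\in A$ and $l\in\Lambda$, then $X_j(Q^{t_l})\le X_j(m_{l_0})<Q^{4t_{i_0}}$. By (10) and (14),
$$|\omega^l_j|\pi^l_j\le CQ^6\,\frac{t_{i_0}\ln Q}{t_l}\le CQ^{-h_{n+1}}\qquad(j\in A).\tag{16}$$
For the other coordinates and $i<l$ in $\Lambda$, (11) gives
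$$|\omega^l_j|\pi^i_j\le CQ^{-2t_i}Q^{t_i}\le CQ^{-h_{n+1}}\qquad(j\notin A).\tag{17}$$

By a second application of Ramsey's Theorem, we reduce $\Lambda$ to $2n+1$ elements so that the set $A'=\{j\in A:\pi^l_j<\pi^i_j\}$ is the same for all $i<l$ in $\Lambda$. From (16) and (17) we obtain, for $i,l\in\Lambda$,
$$|\omega^l_j|\pi^i_j\le CQ^{-h_{n+1}}\quad\text{if } j\in A',\ l\le i,\quad\text{or if } j\notin A',\ l>i.\tag{18}$$

*Step 3: approximate orthogonality.* Let $i<l$ in $\Lambda$. Let $a,b$ be the indices attached to $I_i$ and $\chi$ the function attached to $I_l$. Note that $E(x,y^a)-E(x,y^b)-\langle x,u^b-u^a\rangle$ does not depend on $x$. Since $M_{I_l}\chi=0$,
$$\sum_{a<k\le b}M_{I_l}\big(\chi\,\Gamma(k,\cdot)\big)=\langle e^l,\zeta^i\rangle-\langle\omega^l,\pi^i\rangle+(\sigma_b-\sigma_a)M_{I_l}\big(\chi\langle v,y\rangle\big).$$
The left side has absolute value at most $C/t_i$, by (14) and the nonnegativity of $\Gamma$. By Lemma 2.2 and Proposition 2.1(i), the last term has absolute value at most $Cm_i/\sqrt{m_l}\le CQ^{-t_i}$. Therefore
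$$|\langle e^l,\zeta^i\rangle-\langle\omega^l,\pi^i\rangle|\le CQ^{-h_{n+1}}\qquad(i<l).\tag{19}$$

*Step 4: the contradiction.* Consider the square matrix of order $2n+1$ with entries
$$\Theta_{li}=\sum_{j\in J}e^l_j\zeta^i_j-\sum_{j\in A'}\omega^l_j\pi^i_j\qquad(l,i\in\Lambda).$$
Its rank is at most $2n$, so its determinant vanishes. By (11), $|e^l_j\zeta^i_j|\le CD_j(m_i)/D_j(m_l)$. Combining this with Lemma 4.2, (15), (18) and (19), we get
$$\Theta_{ll}\ge cQ^{-6},\qquad |\Theta_{li}|\le CQ^{h_d}\quad(l\le i),\qquad |\Theta_{li}|\le CQ^{-h_{d+1}}\quad(l>i).$$
In the expansion of the determinant, the diagonal product is at least $cQ^{-(2n+1)h_d}$. Every other product contains an entry with $l>i$, so its absolute value is at most $CQ^{2nh_d-h_{d+1}}=CQ^{-(2n+2)h_d}$. For large $Q$ the determinant is positive, a contradiction. □

**Theorem 4.4.** *Assume that $T:\mathbb{R}^n\to\mathbb{R}^n$ is monotone and Lipschitz, that NCP$(T)$ has a solution, and that (2) holds. Then, with $\gamma>0$ depending only on $n$,*
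$$\min_{1\le\ell\le k}r(y^\ell)\le C(\ln k)^{-\gamma}\qquad(k\ge2).$$

*Proof.* The function $r$ is Lipschitz. For large $k$, apply Proposition 4.3 with $Q=\lfloor(\ln k)^\gamma\rfloor$. It gives $\ell,m$ with $Q^2\le\ell\le m\le k$ and $r(y^\ell)\le r(x^m)+C/Q$. By Proposition 2.3, $r(x^m)\le C/Q$. The remaining values of $k$ are covered by enlarging $C$. □

**Corollary 4.5.** *Under (H) alone, $\{y^k\}$ and $\{x^k\}$ converge to one and the same solution of NCP$(T)$.*

*Proof.* We claim that some cluster point $\bar x$ of $\{y^k\}$ is a solution. If $\{\lambda_k\}$ is bounded, this follows from Propositions 4.3 and 2.1(iv). Otherwise, observe that (1) gives
$$v^k_j\ge-C'/\lambda_k,\qquad |y^k_jv^k_j|\le C'/\lambda_k,\tag{20}$$
with $C'$ independent of $k$. The claim follows by passing to a subsequence along which $\lambda_k\to\infty$, since $\{(y^k,v^k)\}$ is bounded and the graph of $T$ is closed.

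The nonincreasing sequence $\{E(\bar x,y^k)\}$ has a subsequence tending to $0$. Hence $y^k\to\bar x$, and consequently $x^k\to\bar x$. □

**Remark 4.6.** The logarithmic-quadratic method of [2], which is compared with Algorithm EPNLC in Section 3 of [6], replaces $\mu$ in (1) by $\mu y^{k-1}_j$. For that method, if $y^{k-1}_j\le2y^k_j$, then $\lambda_k|v^k_j|\le(\nu+2\mu)|y^k_j-y^{k-1}_j|$. Otherwise $v^k_j>0$ and $y^k_j<|y^k_j-y^{k-1}_j|$. So $r(y^k)=O(\|y^k-y^{k-1}\|)$. For $\nu>\mu$ the steps are square summable [2], and the best residual is $O(k^{-1/2})$. The factor $y^{k-1}_j$ thus separates polynomial from exponential complexity.

**Remark 4.7.** The upper bound on $\lambda_k$ cannot simply be deleted from Theorem 3.1, because (20) gives $r(y^k)=O(\lambda_k^{-1/2})$.

**Remark 4.8.** The summability condition in Theorem 3.1 is exact among Lipschitz problems whose ergodic sequence has finite length. Indeed, $y^k-x^k=(\sigma_{k-1}/\lambda_k)(x^k-x^{k-1})$ for $k\ge2$, so Proposition 2.3 gives
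$$\sum_k\frac{r(y^k)}k\le C+C\sum_{k\ge2}\|x^k-x^{k-1}\|.$$
We conjecture that Theorem 4.4 holds with every $\gamma<1$, but we have not proved it.
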